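# Oracle variable selection for partially linear spatial autoregressive models by reduction to independent data

Claude

*Autonomous unpublished manuscript*

**Abstract** We study variable selection in a partially linear spatial autoregressive model with i.i.d. covariates and errors. We construct a randomized spatial filter whose output, up to location and scale, is within vanishing total variation distance of a sample from the same regression without the spatial lag. Every equivariant procedure for independent data therefore keeps its selection probabilities and its oracle property, and its limiting covariance changes by an explicit rank-one term. We assume row-standardized, non-diffuse weights with the usual summability conditions, and uniformly square integrable responses. The errors have finite Fisher information and may depend on finitely many covariates. If the dimension grows, the linear predictor must be consistently estimable from independent data. Nothing else is required of the dimension, the sparsity or the smoothness of the nonparametric part. Under further design, smoothness and symmetry conditions, we obtain an exponential squared loss estimator that has the oracle property with exponentially many covariates.

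**Keywords** Spatial autoregressive models · Partially linear models · Total variation · Exponential squared loss · Oracle property · Variable selection

## 1 Introduction

Spatial autoregressive models let the response of each unit depend on a weighted average of the responses of its neighbours. Estimation of the linear model was developed by Ord (1975) and Lee (2004, 2007), among others, and Su and Jin (2010) added a nonparametric component. For non-Gaussian errors, Robinson (2010) constructed adaptive estimators when units have many neighbours, Lee and Robinson (2020) treated models without regressors, and Debarsy et al. (2025) gave a one-step estimator for parametric error laws.

Variable selection for these models has been studied one procedure at a time. Li and Guo (2020) penalized a profile quasi-likelihood, Zhao et al. (2021) used an orthogonality-based moment criterion, and Li and Song (2023) combined instruments with Walsh-average regression. The theory for independent data is much richer, but each part of it has had to be reproved in the presence of a spatial lag.

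Wang et al. (2013) based robust selection on the exponential squared loss (ESL) $\phi_\gamma(t)=1-\exp(-t^2/\gamma)$, and Song et al. (2021) applied it to spatial data. Wang et al. (2023) combined it with a QR projection for the partially linear model. Their main result, Theorem 2, asserts the oracle property for a fixed number of covariates and a twice differentiable nonparametric part. Their criterion treats the spatial lag as exogenous, which is known to bias least squares (Lee 2002) and other M-estimators (Mutis et al. 2026). Proposition 1 below shows that their estimator is inconsistent for Gaussian errors and groups of fixed size when a spatial effect is present. A valid oracle theorem therefore needs a different estimator.

We prove such a theorem for all equivariant procedures at once. We filter the responses at a random value of the spatial parameter, drawn around an estimate. Under the assumptions summarized in the abstract, the filtered data cannot be distinguished asymptotically from an affine image of independent data. The oracle property of Fan and Li (2001) then holds in the spatial model whenever it holds for independent data. No instruments are used. To our knowledge, no reduction of this kind has been available for spatial autoregressions.

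Several ingredients are borrowed. Removing an estimated parameter by randomization goes back to Durbin (1961), and Barber and Janson (2022) use related approximate sufficiency arguments. Grama and Neumann (2006) proved an asymptotic equivalence between autoregression and regression in a different, time series setting. The discretized one-step estimator with sample splitting follows Le Cam (1986), Bickel (1982) and Schick (1986). The score estimator follows Cox (1985) and Hyvärinen (2005), and the quadratic moments follow Lee (2007). Our contribution is the total variation reduction and its consequences.

Section 2 defines the filter and Sect. 3 states its properties. Section 4 gives an ESL algorithm and Sect. 5 concludes. All proofs are in the Appendix.

## 2 Methodology

Consider the model

$$Y_i=\rho_0\sum_{j=1}^n w_{ij}Y_j+Z_i,\qquad Z_i=X_i^T\beta+g(U_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

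where $X_i\in\mathbb R^p$ and $W=(w_{ij})$ is known and nonrandom. We call $(Z_i,X_i,U_i)_{i\le n}$ the *independent sample*. It is unobserved because $\rho_0$ is unknown. The error law may depend on the covariates through a known subvector $V_i\in\mathbb R^q$ of $(X_i,U_i)$ that contains $U_i$.

Put $R(\rho)=I-\rho W$, $Z(\rho)=R(\rho)Y$, $G(\rho)=WR(\rho)^{-1}$ and $\Pi=I-n^{-1}\mathbf 1\mathbf 1^T$. Write $A^o$ for a matrix $A$ with its diagonal set to zero. Define the following functions of $\rho$:

$$\bar d=\frac{\operatorname{tr}G}{n},\quad \kappa_i=G_{ii}-\bar d,\quad \alpha_1=\frac1n\sum_{i\ne j}G_{ij}^2,\quad \alpha_2=\frac1n\sum_{i\ne j}G_{ij}G_{ji},\quad \alpha_3=\frac1n\sum_i\kappa_i^2 .$$

An omitted argument means $\rho_0$.

Let $f(\cdot\mid V)$ be the conditional error density, and let $m$ and $\sigma^2$ be the mean and variance of $Z_1$. Set $\psi_i=-(f'/f)(\epsilon_i\mid V_i)$ and $\chi_i=\psi_i(Z_i-m)-1$. After adjusting for the location and scale of $Z$, the score for $\rho$ and its variance are

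$$\Delta=\frac1{\sqrt n}\Big\{\sum_{i\ne j}G_{ij}\psi_i(Z_j-m)+\sum_i\kappa_i\chi_i\Big\},\qquad J_n=\alpha_1\sigma^2E\psi_1^2+\alpha_2+\alpha_3E\chi_1^2. \tag{2}$$

The filter has four steps. Fix $\bar\rho<1$.

*Step 1.* Let $\check\rho$ minimize $\|\Pi Z(\rho)\|^2/\{\det R(\rho)\}^{2/n}$ over $[-\bar\rho,\bar\rho]$. Take the zero of

$$Q(\rho)=n^{-1}Z(\rho)^T\Pi G^o(\rho)\Pi Z(\rho)$$

in this interval that is nearest to $\check\rho$, or $\check\rho$ itself if there is none. Round it to the nearest multiple of $n^{-1/2}$ in the interval, and call the result $\tilde\rho$.

*Step 2.* Use $Z(\tilde\rho)$ as the response, and split the units at random into three folds whose sizes differ by at most one. On the first fold compute the preliminary estimator $\check\beta$ of Assumption 4. Let $L=\lceil\log n\rceil$, let $(o_k)$ be a fixed dense sequence in $\mathbb R^{q+2}$, and let $F(z,x,u)\in\mathbb R^L$ have entries

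$$F_k=\exp\{-\|(z-x^T\check\beta,\ v,\ x^T\check\beta)-o_k\|^2\}.$$

On the second fold compute the sample covariance matrix $\hat\Gamma$ of $F$, the sample mean $\hat u_1$ of $\partial_zF$, and the sample covariance $\hat u_2$ of $\partial_zF$ with the response. On the third fold evaluate $\hat u_1^T(\hat\Gamma+I/L)^{-1}F$ and $\hat u_2^T(\hat\Gamma+I/L)^{-1}F$, and subtract their fold means. Call the results $\hat\psi_i$ and $\hat\chi_i$. Rotate the folds to obtain these for every $i$.

*Step 3.* With $G$, $\kappa_i$ and $\alpha_j$ evaluated at $\tilde\rho$, put

$$\hat\Delta=\frac1{\sqrt n}\Big\{\hat\psi^TG^o\Pi Z(\tilde\rho)+\sum_i\kappa_i\hat\chi_i\Big\},$$

$$\hat J=\max\Big\{\alpha_1\frac{\|\Pi Z(\tilde\rho)\|^2\|\hat\psi\|^2}{n^2}+\alpha_2+\alpha_3\frac{\|\hat\chi\|^2}{n},\ \alpha_1+\alpha_2\Big\},\qquad \hat\rho=\tilde\rho+\frac{\hat\Delta}{\sqrt n\,\hat J}.$$

*Step 4.* Draw $\rho^*$ from $N(\hat\rho,1/(n\hat J))$ and return

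$$Z^*=\{1+\bar d(\tilde\rho)(\rho^*-\hat\rho)\}\,Z(\rho^*). \tag{3}$$

Filtering at $\hat\rho$ itself would also remove the spatial correlation that an independent sample shows by chance. The random draw restores it.

## 3 Large sample and oracle properties

Let $\|A\|_*$ be the largest absolute row or column sum of $A$. The letters $c,C$ denote positive constants that do not depend on $n$. The dimension $p$, the vector $\beta$ and the law of $X_1$ may depend on $n$.

**Assumption 1.** $W$ is nonnegative with zero diagonal and unit row sums, and $\operatorname{tr}(W^TW)\ge cn$. Also $\|W\|_*+\sup_{|\rho|\le\bar\rho}\|R(\rho)^{-1}\|_*\le C$, and $\rho_0$ is fixed with $|\rho_0|<\bar\rho$.

**Assumption 2.** The triples $(X_i,U_i,\epsilon_i)$ are i.i.d., $Z_1^2$ is uniformly integrable over $n$, and $\sigma^2\ge c$.

**Assumption 3.** The function $g$ and the law of $(\epsilon_1,V_1)$ do not depend on $n$. Given $(X_1,U_1)$, the error has an absolutely continuous density $f(\cdot\mid V_1)$. Moreover $E(\psi_1^2\mid V_1)\le C$ and $E\{\epsilon_1^2+\psi_1^2\epsilon_1^2+g(U_1)^2\}<\infty$.

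**Assumption 4.** One of the following holds.

(i) $p$ and $\beta$ are fixed and $V_i=(X_i,U_i)$. In this case we take $\check\beta=0$.

(ii) When computed from one fold of the independent sample, $\check\beta$ satisfies $X_0^T(\check\beta-\beta)\to0$ in probability, where $X_0$ is an independent copy of $X_1$.

Assumption 1 contains the usual summability conditions. The trace condition holds, for example, when every unit has a bounded number of neighbours. No separate identification condition is needed, and $\beta=0$ is allowed. Assumption 2 keeps the signal variance bounded. Assumption 3 permits skewness and heteroskedasticity of unknown form, and it asks for no smoothness of $g$. Assumption 4 involves no rate, and for fixed $p$ and $\beta$ it is no restriction.

**Theorem 1** *Under Assumptions 1–4, we have $c\le J_n\le C$ and $\hat J-J_n\to0$ in probability. There are random scalars $a_n,b_n,\zeta_n$ and a random vector $\bar Z$ such that $Z^*=a_n\mathbf 1+b_n\bar Z$ and*

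$$d_{TV}\big\{\mathcal L(\bar Z,X,U,\zeta_n),\ \mathcal L(Z,X,U)\otimes N(0,1)\big\}\to0 .$$

*They satisfy*

$$\sqrt{nJ_n}(\hat\rho-\rho_0)=\zeta_n+o_p(1),\qquad a_n=O_p(n^{-1/2}),\qquad b_n=1-\bar d\,(\hat\rho-\rho_0)+O_p(n^{-1}).$$

Let $\hat\beta^0(z)$ and $\hat g^0(z)$ be estimators designed for independent data with response vector $z$; the covariates are suppressed. We call them *equivariant* if, for all $a$ and all $b>0$,

$$\hat\beta^0(a\mathbf 1+bz)=b\hat\beta^0(z),\qquad \hat g^0(a\mathbf 1+bz)=a+b\hat g^0(z).$$

Any procedure that first standardizes the response and then transforms back has this property.

**Theorem 2** (*Oracle property*) *Suppose that Assumptions 1–4 hold. Let $\hat\beta^0,\hat g^0$ be equivariant, and put $\hat\beta=\hat\beta^0(Z^*)$ and $\hat g=\hat g^0(Z^*)$.*

*(a) Sparsity. The total variation distance between the laws of $\operatorname{sign}(\hat\beta)$ and $\operatorname{sign}\{\hat\beta^0(Z)\}$ tends to zero. In particular, $\hat\beta$ selects the true model with probability tending to one if and only if $\hat\beta^0(Z)$ does. With probability tending to one, $|\hat\rho|>n^{-1/4}$ exactly when $\rho_0\ne0$.*

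*(b) Asymptotic normality. Let $D_n$ have a fixed number of rows and satisfy $\sqrt nD_n\{\hat\beta^0(Z)-\beta\}\to N(0,\Omega)$ in distribution. If $\bar d\,D_n\beta\to\ell$ and $J_n\to J$, then*

$$\sqrt n\begin{pmatrix}\hat\rho-\rho_0\\ D_n(\hat\beta-\beta)\end{pmatrix}\to N\left(0,\ \begin{pmatrix}0&0\\0&\Omega\end{pmatrix}+\frac1J\begin{pmatrix}1\\-\ell\end{pmatrix}\begin{pmatrix}1\\-\ell\end{pmatrix}^{T}\right).$$

*(c) Nonparametric part. If $\hat g^0(Z)-g$ is $O_p(r_n)$ in $L_2(P_U)$, then $\hat g-g$ is $O_p(r_n+n^{-1/2})$ in that norm.*

Part (a) also preserves false discovery rates and power up to $o(1)$. Apart from the restriction to equivariant procedures, it cannot be improved. Indeed, any procedure for model (1) can be run on independent data by applying it to $R(\rho_0)^{-1}Z$, and it then has exactly the same distribution.

If one accepts a small amount of added noise, then selection consistency and rates transfer without a density, without Assumption 4 and without equivariance.

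**Theorem 3** *Suppose that Assumptions 1 and 2 hold. Fix $\tau>0$ and let $\xi\sim N(0,I_n)$ be independent of the data. If measurable sets $E_n$ satisfy $P\{(Z+\tau\xi,X,U)\in E_n\}\to0$, then $P\{(Z(\tilde\rho)+\tau\xi,X,U)\in E_n\}\to0$.*

The next result explains why we do not keep the criterion of Wang et al. (2023). It uses the weights of their simulations. Their Assumptions 7 and 8 imply the conditions on the tuning parameters.

**Proposition 1** *Let $W$ be block diagonal with blocks $(\mathbf 1\mathbf 1^T-I)/(k-1)$ of fixed size $k\ge2$. Let $0<|\rho_0|<1$ and $g=0$, let $p$ and $\beta$ be fixed, and let the covariates be i.i.d. with finite variances. Let the errors be i.i.d. centred Gaussian and independent of the covariates. Suppose that $o(n)$ spline functions are used, that $\gamma_n\to\gamma>0$, and that the adaptive LASSO weight of $\rho$ tends to zero, both in probability. Then no sequence of local maximizers of the criterion (11) of Wang et al. (2023) is consistent for $(\rho_0,\beta)$.*

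## 4 Algorithm and choice of tuning parameters

We now apply Theorem 2 to an ESL procedure, with $U_i\in[0,1]$. The procedure takes a response vector $z$ with sample standard deviation $\hat\sigma$. For spatial data we use $z=Z^*$.

*Step 5.* Sort the units by $U_i$ and pair consecutive ones, as in Yatchew (1997). Let $(y_t,x_t)$, $t\le N=\lfloor n/2\rfloor$, be the within-pair differences of $(z_i,X_i)$. Let $\check\beta$ minimize

$$N^{-1}\sum_t(y_t-x_t^Tb)^2+2\hat\sigma\lambda_n\|b\|_1,$$

and select $\hat{\mathcal S}=\{k:|\check\beta_k|>\hat\sigma\vartheta_n\}$.

*Step 6.* Let $B(u)$ be the orthonormal local Legendre basis of the functions that are linear on each of $K=\lceil n^{3/10}\rceil$ equal subintervals of $[0,1]$. Regress $z_i$ on $P_i=(X_{i\hat{\mathcal S}}^T,B(U_i)^T)^T$ by least squares, obtaining $\check\theta$ and residuals $r_i$. With $\hat\gamma=\gamma_0\hat\sigma^2$ for a fixed $\gamma_0>0$, take one Newton step for the ESL:

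$$\hat\theta=\check\theta+\Big\{\sum_i\phi''_{\hat\gamma}(r_i)P_iP_i^T\Big\}^{-1}\sum_i\phi'_{\hat\gamma}(r_i)P_i .$$

The entries of $\hat\beta^0(z)$ in $\hat{\mathcal S}$ are the corresponding entries of $\hat\theta$, and the others are zero.

This estimator is equivariant. Let $\mathcal S$ be the support of $\beta$, let $s=|\mathcal S|$, and put $\gamma=\gamma_0\sigma^2$.

**Assumption 5.** The coordinates of $X_1$ are bounded by $C$, $E\operatorname{Var}(X_1\mid U_1)\succeq cI$, and $EX_{1\mathcal S}X_{1\mathcal S}^T\preceq CI$. The density of $U_1$ lies between $c$ and $C$, and $g'$ is Lipschitz. Given $(X_1,U_1)$, the error is symmetric, has variance at most $C$, and satisfies $E\{\phi''_\gamma(\epsilon_1)\mid X_1,U_1\}\ge c$. Finally, $1\le s=o(n^{1/3})$ and

$$\sqrt{\log(np)/n}=o(\lambda_n),\qquad \sqrt s\,\lambda_n=o(\vartheta_n),\qquad \vartheta_n=o\big(\min_{k\in\mathcal S}|\beta_k|\big).$$

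For a fixed set of nonzero coefficients, such tuning parameters exist whenever $\log p=o(n)$. With $\hat{\mathcal S}=\mathcal S$ in $P_1$, put $H=E\{\phi''_\gamma(\epsilon_1)P_1P_1^T\}$. Let $\Omega_n$ be the leading $s\times s$ block of $H^{-1}E\{\phi'_\gamma(\epsilon_1)^2P_1P_1^T\}H^{-1}$.

**Theorem 4** *Suppose that Assumptions 1–3 and 5 hold, and use the minimizer of Step 5 as $\check\beta$ in Step 2. Then Assumption 4 holds, and $\hat\beta=\hat\beta^0(Z^*)$ has support $\mathcal S$ with probability tending to one. The conclusion of Theorem 2(b) holds for all $D_n$ with a fixed number of rows and bounded norm such that $D_{n\mathcal S}\Omega_nD_{n\mathcal S}^T\to\Omega$, $\bar d\,D_n\beta\to\ell$ and $J_n\to J$. Here $D_{n\mathcal S}$ consists of the columns of $D_n$ in $\mathcal S$.*

## 5 Conclusion

Under Assumptions 1–4, the spatial lag has no asymptotic effect on which variables an equivariant procedure selects. It affects the coefficient estimates only through a common random factor. Oracle theorems for independent data that fit these assumptions thus apply to model (1) without a new proof.

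The reduction uses i.i.d. covariates and a bounded response variance. It does not cover fixed spatial designs or Cauchy errors. We make no claim about breakdown points and report no numerical study.

## Appendix

The norm $\|\cdot\|_*$ is submultiplicative and bounds the spectral norm, and $\|A\|_F^2\le n\|A\|_*^2$. By Assumption 1, $G(\rho)$ and its first two derivatives are bounded in this norm. Write $\mathring Z=Z-m\mathbf 1$. For centred functions $h_1,h_2$ of one observation,

$$E\Big(\sum_{i\ne j}A_{ij}h_{1i}h_{2j}\Big)^2\le2\|A\|_F^2\,Eh_1^2\,Eh_2^2, \tag{4}$$

and this sum is uncorrelated with every function of a single observation. Under Assumption 3, integration by parts gives $E\psi_1=E\chi_1=0$. This proves the variance formula in (2), and it gives $\sigma^2E\psi_1^2\ge1$. The Efron–Stein, Hoeffding and Gaussian Poincaré inequalities are used as in Boucheron et al. (2013).

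**Lemma 1** *Suppose that Assumption 1 holds.*

*(i) $\alpha_1+\alpha_2\ge c$.*

*(ii) If $|\rho_n|\le\bar\rho$, $k_n$ is bounded and $\|R(\rho_n)^TR(\rho_n)-k_nR^TR\|_F^2=o(n)$, then $\rho_n\to\rho_0$.*

*Proof* (i) We have $2n(\alpha_1+\alpha_2)=\|G^o+G^{oT}\|_F^2$. If $\rho_0\ge0$, the Neumann series gives $G^o\ge W$ entrywise, and the claim follows.

Let $\rho_0<0$ and $x_i=(R^{-1})_{ii}=1+\rho_0G_{ii}$. The $i$th column $y$ of $R^{-1}$ solves $y=e_i+\rho_0Wy$, so its entry of largest modulus is $x_i$. Hence $|x_i-1|\le|\rho_0||x_i|$, which gives $x_i\ge1/(1+|\rho_0|)$. Since $GR=W$, for $i\neq j$ the $(i,j)$ entry of $R^T(G^o+G^{oT})R$ is

$$(2x_i-1)w_{ij}+(2x_j-1)w_{ji}-2\rho_0\sum_lx_lw_{li}w_{lj}\ \ge\ \frac{1-|\rho_0|}{1+|\rho_0|}\,w_{ij}.$$

The claim follows because $R$ has bounded spectral norm.

(ii) Suppose not. Pass to a subsequence on which $\rho_n\to\rho_1\ne\rho_0$, $k_n\to k$ and $\operatorname{tr}(W^TW)/n\to\tau>0$. Taking traces gives $k=(1+\rho_1^2\tau)/(1+\rho_0^2\tau)$. With $x=1-\rho_0\rho_1\tau>0$ and $y=\rho_0+\rho_1$, the off-diagonal entries then give

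$$\|x(W+W^T)-y(W^TW)^o\|_F^2=o(n). \tag{5}$$

Nonnegativity and the trace condition force $y>0$.

Along a further subsequence, $r(\eta)=\lim n^{-1}\sum_{i,j}w_{ij}1(w_{ij}\ge\eta)$ exists for all rational $\eta>0$. Its limit $r$ as $\eta\downarrow0$ lies in $[\tau,1]$. Let $\mathcal E$ be the set of pairs with $\max(w_{ij},w_{ji})\ge\eta$. It has at most $2n/\eta$ elements, so by (5) and Cauchy–Schwarz, the sum over $\mathcal E$ of the entries of the matrix in (5) is $o(n)$.

Let $W'$ keep the entries of $W$ that are at least $\eta'$. The entries of $W^TW-W'^TW'$ are at most $C\eta'$. The off-diagonal entries of $W'^TW'$ sum to at most $\sum_{i,j}w'_{ij}-\|W'\|_F^2$, and $\|W'\|_F^2\ge\|W\|_F^2-n\eta'$. Thus

$$2x\,r(\eta)\le y\{r(\eta')-\tau+\eta'+C\eta'/\eta\}.$$

Letting $\eta'\to0$ and then $\eta\to0$ yields $2xr\le y(r-\tau)$. This is impossible, because

$$2xr-y(r-\tau)=(2-y)(r-\tau)+2\tau(1-\rho_0\rho_1r)>0.\qquad\square$$

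**Lemma 2** *Under Assumptions 1 and 2, $\tilde\rho-\rho_0=O_p(n^{-1/2})$.*

*Proof* By (4) and uniform integrability, $n^{-1}\mathring Z^TA\mathring Z=\sigma^2n^{-1}\operatorname{tr}A+o_p(1)$ whenever $\|A\|_*\le C$. Put $M=R(\rho)R^{-1}=I+(\rho_0-\rho)G$. As $M\mathbf 1$ is proportional to $\mathbf 1$, we have $\Pi Z(\rho)=\Pi M\mathring Z$. Up to a factor free of $\rho$, the criterion in Step 1 is therefore

$$\frac{n^{-1}\operatorname{tr}(M^TM)}{\{\det(M^TM)\}^{1/n}}+o_p(1),$$

uniformly in $\rho$. The eigenvalues of $M^TM$ lie in $[c,C]$. If $k$ is their mean, strict concavity of the logarithm shows that the ratio is at least $1+cn^{-1}\|M^TM-kI\|_F^2$. The ratio equals one at $\rho_0$, so Lemma 1(ii) shows that $\check\rho$ is consistent.

The diagonal entries of $\Pi G^o\Pi$ are $O(1/n)$, so (4) gives $Q(\rho_0)=O_p(n^{-1/2})$. Also $Q'(\rho_0)=-\sigma^2(\alpha_1+\alpha_2)+o_p(1)$ and $\sup|Q''|=O_p(1)$. By Lemma 1(i), with arbitrarily high probability $Q$ has exactly one zero in a small fixed neighbourhood of $\rho_0$, at distance $O_p(n^{-1/2})$ from it. Since $\check\rho$ is consistent, Step 1 selects this zero. $\square$

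In Lemmas 3–5, Assumptions 1–4 are in force. Put $\mu=X_1^T\beta$, except that $\mu=0$ under Assumption 4(i). Put $e=Z_1-\mu$ and $o=(e,V_1,\mu)$. Then $(e,V_1)$ has a fixed law and $\mu^2$ is uniformly integrable.

**Lemma 3** *For each $\eta>0$ there is an $L_\eta$ with the following property. For all $n$, each of $\psi_1$, $Z_1-m$ and $\chi_1$ is within $\eta$ in $L_2$ of a linear combination of $\exp(-\|o-o_k\|^2)$, $k\le L_\eta$, whose coefficients are bounded in $n$.*

*Proof* Each of the three is a combination, with bounded coefficients, of the fixed square integrable functions $1,e,\psi_1,\psi_1e$ of $(e,V_1)$, and of $\mu$ and $\psi_1\mu$.

First multiply each of these six functions by a continuous, compactly supported cutoff in $\mu$. The $L_2$ error is uniformly small for a wide cutoff, by uniform integrability and the bound $E(\psi_1^2\mid X_1,U_1)\le C$. Next approximate the factors that depend on $(e,V_1)$ by continuous functions of compact support. Finally, the translates of a Gaussian span a dense subspace of $C_0(\mathbb R^{q+2})$, because its Fourier transform has no zeros. A dense set of centres suffices, by continuity. $\square$

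By a *path* we mean a family of maps $\Psi_t(z)=z+tn^{-1/2}(Az+\omega\mathbf 1)$, where $A$ and $\omega$ are nonrandom and $\|A\|_*+|\omega|=O(1)$. Its score is

$$\begin{aligned}\Delta_\Psi&=n^{-1/2}\{\psi^T(AZ+\omega\mathbf 1)-\operatorname{tr}A\}\\&=n^{-1/2}\Big\{\sum_{i\ne j}A_{ij}\psi_i\mathring Z_j+\sum_iA_{ii}\chi_i+\sum_i\Big(\omega+m\sum_jA_{ij}\Big)\psi_i\Big\}.\end{aligned} \tag{6}$$

Put $J_\Psi=\operatorname{Var}\Delta_\Psi$, which is bounded. Below, functions of $z$ may also depend on the covariates and the folds.

**Lemma 4** *For each path $\Psi$ there are functions $T=T_n$ with $E\{T(Z)-\Delta_\Psi\}^2\to0$ such that the following hold for all fixed $M,M'$.*

*(i) For every path $\Psi'$,*

$$E\sup_{|t|\le M}\big|T(\Psi'_tZ)-T(Z)-t\operatorname{Cov}(\Delta_\Psi,\Delta_{\Psi'})\big|\to0.$$

*(ii) Uniformly over $|t|\le M$ and measurable $|h|\le1$ that vanish where $|T|>M'$,*

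$$Eh(\Psi_tZ)=E\big[h(Z)\exp\{tT(Z)-t^2J_\Psi/2\}\big]+o(1).$$

*(iii) If $t_n$ is bounded and $P(Z\in E_n)\to0$, then $P(\Psi_{t_n}Z\in E_n)\to0$.*

*Proof* (i) In the second line of (6), replace $\psi_i,\mathring Z_i,\chi_i$ by the centred versions of their approximations from Lemma 3. Call the result $T_\eta$. By (4), it is within $C\eta$ of $\Delta_\Psi$ in $L_2$.

The Hessian of $T_\eta$ in $z$ has spectral norm at most $C_\eta n^{-1/2}$. Let $v=A'Z+\omega'\mathbf 1$, where $A',\omega'$ define $\Psi'$, so that $Ev_i^2\le C$. Taylor's formula gives

$$T_\eta(\Psi'_tZ)-T_\eta(Z)=\frac tn\sum_iv_iy_i+O\big(C_\eta t^2n^{-3/2}\|v\|^2\big),\qquad y_i=\sqrt n\,\partial_iT_\eta(Z).$$

Here $|y_i|\le C_\eta$. Replacing observation $j$ by an independent copy changes $y_i$ by at most $C_\eta(1_{i=j}+|A_{ij}|+|A_{ji}|)$, and changes $v_i$ by $|A'_{ij}||Z_j-Z_j'|$. The Efron–Stein inequality therefore bounds the variance of $n^{-1}\sum v_iy_i$ by $C_\eta/n$. By integration by parts, its mean is $E(T_\eta\Delta_{\Psi'})$. Now take $T=T_{\eta_n}$, where $\eta_n\to0$ so slowly that $C_{\eta_n}=o(\sqrt n)$.

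(ii) Given the covariates, let $p_t$ be the density of $\Psi_tZ$. The function $(1+\|z\|)\|\nabla p_0(z)\|$ is integrable, so $t\mapsto p_t$ is continuously differentiable in $L_1$. With $A_t=I+tn^{-1/2}A$, the logarithmic derivative of $p_t$ at the point $\Psi_tZ$ is

$$\Delta_t=n^{-1/2}\{\psi^TA_t^{-1}(AZ+\omega\mathbf 1)-\operatorname{tr}(A_t^{-1}A)\}.$$

Expanding as in (6) and using (4) gives $E(\Delta_t-\Delta_\Psi)^2=O(1/n)$.

Let $h_t=h\exp(-tT+t^2J_\Psi/2)$, which is bounded by a constant depending on $M$ and $M'$. Then

$$\frac d{dt}Eh_t(\Psi_tZ)=E\big[h_t(\Psi_tZ)\{\Delta_t-T(\Psi_tZ)+tJ_\Psi\}\big].$$

By (i), the right side tends to zero uniformly. Hence $Eh_t(\Psi_tZ)=Eh(Z)+o(1)$. Apply this with $h$ replaced by the bounded function $h\exp(tT-t^2J_\Psi/2)$.

(iii) By (i), $T(\Psi_{t_n}Z)$ is tight. Apply (ii) to the indicator of $E_n\cap\{|T|\le M'\}$, and let $M'\to\infty$. $\square$

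**Lemma 5** *Let $\rho_n=\rho_0+O(n^{-1/2})$ be nonrandom. Carry out Steps 2 and 3 with $\rho_n$ in place of $\tilde\rho$ and with the independent responses $Z$ in place of $Z(\tilde\rho)$. Then $\hat\Delta-\Delta\to0$ and $\hat J-J_n\to0$ in probability.*

*Proof* Replacing $G$ by $G(\rho_n)$ changes (2) by $o_p(1)$, by (4). We may therefore use $G(\rho_n)$ throughout, and we drop its argument.

Condition on the first fold. Integration by parts gives

$$u_1:=E\partial_zF=\operatorname{Cov}(F,\psi_1),\qquad u_2:=\operatorname{Cov}(\partial_zF,Z_1)=\operatorname{Cov}(F,\chi_1),$$

where the moments refer to a new observation. With $\Gamma=\operatorname{Var}F$, the vector $(\Gamma+I/L)^{-1}u_1$ therefore minimizes $\operatorname{Var}(\psi_1-a^TF)+\|a\|^2/L$. The minimum is $o_p(1)$. To see this, insert the coefficients from Lemma 3 and use Assumption 4, noting that the kernels are bounded and Lipschitz. The same holds for $u_2$ and $\chi_1$. The sample coefficients differ from these population ones by $O_p(L^Cn^{-1/2})$.

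On an evaluation fold $\mathcal B$ we thus have $\hat\psi_i=\psi_i+\delta_i-\bar\psi$. Given the other two folds, the $\delta_i$ are i.i.d. and centred, with variance $o_p(1)$. The term $\bar\psi$ is the fold mean of $\psi_i+\delta_i$ and is $O_p(n^{-1/2})$. Likewise $\hat\chi_i=\chi_i+\delta_i'-\bar\chi$.

The sum $n^{-1/2}\sum_{i\in\mathcal B}\delta_i(G^o\mathring Z)_i$ is $o_p(1)$. Indeed, the part of $G^o\mathring Z$ that comes from outside $\mathcal B$ is conditionally fixed and has squared norm $O_p(n)$, and (4) applies to the remaining part. Similarly $n^{-1/2}\sum_{i\in\mathcal B}\kappa_i\delta_i'=o_p(1)$.

It remains to treat the centring terms. The quantities $\bar\psi$, $\bar\chi$ and $n^{-1}\sum\mathring Z_i$ are $O_p(n^{-1/2})$. They multiply, respectively, $n^{-1/2}$ times

$$\sum_{i\in\mathcal B}(G^o\Pi Z)_i,\qquad \sum_{i\in\mathcal B}\kappa_i,\qquad \sum_{i\in\mathcal B}(G^o\mathbf 1)_i(\psi_i+\delta_i).$$

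Each of these sums is $O_p(\sqrt n)$. For the second, we use that $\sum_i\kappa_i=0$ and that the folds are random. This proves $\hat\Delta-\Delta=o_p(1)$.

By Lemma 3, $\psi_1^2$ and $\chi_1^2$ are uniformly integrable. The law of large numbers and the inequality $J_n\ge\alpha_1+\alpha_2$ then give the claim for $\hat J$. $\square$

**Proof of Theorem 1** Lemmas 1 and 3 give $c\le J_n\le C$. Consider the two paths

$$\Psi_t(z)=z+tn^{-1/2}Gz,\qquad \Phi_t(z)=z+tn^{-1/2}(G-\bar dI)(z-m\mathbf 1).$$

Since $G\mathbf 1=\mathbf 1/(1-\rho_0)$, formula (6) gives $\Delta_\Phi=\Delta$ and

$$\Delta_\Psi=\Delta+n^{-1/2}\sum_i\{\bar d\chi_i+m\psi_i/(1-\rho_0)\}.$$

The last sum is uncorrelated with $\Delta$, because $\sum\kappa_i=0$. So $\operatorname{Cov}(\Delta,\Delta_\Psi)=J_n$. Let $T$ be the function that Lemma 4 assigns to $\Phi$.

We first expand $\hat\rho$. For nonrandom $\rho_n=\rho_0-t_n/\sqrt n$ with $t_n$ bounded, we have $Z(\rho_n)=\Psi_{t_n}Z$. By Lemmas 5 and 4(iii), the statistics computed from $Z(\rho_n)$ satisfy $\hat J=J_n+o_p(1)$ and $\hat\Delta=T(\Psi_{t_n}Z)+o_p(1)$. By Lemma 4(i), the latter equals $T(Z)+t_nJ_n+o_p(1)$. By Lemma 2, with arbitrarily high probability $\tilde\rho$ takes one of a bounded number of such values $\rho_n$. Hence

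$$\hat J=J_n+o_p(1),\qquad \sqrt n(\hat\rho-\rho_0)=T(Z)/J_n+o_p(1). \tag{7}$$

Next put $\delta=\rho_0-\rho^*$, $t^*=\sqrt n\,\delta/(1+\bar d\delta)$ and $\bar Z=\Phi_{t^*}Z$. Direct calculation gives

$$Z(\rho^*)=\delta m\{(1-\rho_0)^{-1}-\bar d\}\mathbf 1+(1+\bar d\delta)\bar Z.$$

Together with (3) and $\bar d(\tilde\rho)-\bar d=O_p(n^{-1/2})$, this gives $Z^*=a_n\mathbf 1+b_n\bar Z$ with the stated $a_n$ and $b_n$.

Let $k$ be the $N(0,1/J_n)$ density. Given the data and the folds, $\sqrt n\,\delta$ is normal. The map from $\sqrt n\,\delta$ to $t^*$ converges to the identity in $C^1$ on compact sets. By (7), the conditional law of $t^*$ is therefore within $o_p(1)$ in total variation of the law with density $t\mapsto k(t+T(Z)/J_n)$. Uniformly over measurable $|h|\le1$,

$$Eh(t^*,\bar Z)=\int E\big[h(t,\Phi_tZ)\,k(t+T(Z)/J_n)\big]dt+o(1).$$

Since $T(Z)$ is tight, restricting the integral to $|t|\le M$ causes an error that is uniformly small for large $M$. On this range, Lemma 4(i) and the Lipschitz continuity of $k$ let us replace $k(t+T(Z)/J_n)$ by $k(T(\Phi_tZ)/J_n)$. Restricting further to $|T(\Phi_tZ)|\le M'$ costs at most $2Mk(M'/J_n)$. Now apply Lemma 4(ii) and the identity

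$$k(T/J_n)\exp(tT-t^2J_n/2)=k(t-T/J_n).$$

Letting $n$, then $M'$, then $M$ tend to infinity, we obtain

$$Eh(t^*,\bar Z)=\int E\big[h(t,Z)\,k(t-T(Z)/J_n)\big]dt+o(1), \tag{8}$$

uniformly in $h$.

On the right side of (8), the vector $Z$ and the covariates have the law of the independent sample, and $\sqrt{J_n}\{T(Z)/J_n-t\}$ is an independent standard normal variable. The total variation claim follows with $\zeta_n=\sqrt{J_n}\{T(\bar Z)/J_n-t^*\}$. Finally, Lemma 4(i) gives $\zeta_n=T(Z)/\sqrt{J_n}+o_p(1)$, and (7) completes the proof. $\square$

**Proof of Theorem 2** With probability tending to one, $b_n>0$, and then $\hat\beta=b_n\hat\beta^0(\bar Z)$ and $\hat g=a_n+b_n\hat g^0(\bar Z)$. Parts (a) and (c) follow from Theorem 1. For (b), note that $b_n-1=-\bar d(\hat\rho-\rho_0)+O_p(n^{-1})$. More precisely, the remainder is $O_p(n^{-1})$ times $|\bar d|+|\bar d(\tilde\rho)-\bar d|\sqrt n$, so we check that $D_n\beta$ is small enough to absorb it.

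If $D_n\beta$ is bounded, we obtain directly

$$\sqrt nD_n(\hat\beta-\beta)=b_n\sqrt nD_n\{\hat\beta^0(\bar Z)-\beta\}-\bar d\,D_n\beta\,\zeta_n/\sqrt{J_n}+o_p(1). \tag{9}$$

It is always bounded under the hypothesis of (b). To see this, take a row $a^T$ of $D_n$ and suppose that $|a^T\beta|\to\infty$ along a subsequence. The variable $\sqrt n\,a^T\{\hat\beta^0(Z)-\beta\}$ is tight. Apply Lemma 4(iii) to the path $z\mapsto(1+tn^{-1/2})z$ at $t=1$. It shows that this variable stays tight when $Z$ is replaced by $(1+n^{-1/2})Z$. By equivariance, that replacement changes it by $a^T\hat\beta^0(Z)=a^T\beta+o_p(1)$, which is a contradiction.

By Theorem 1, the two terms on the right of (9) are asymptotically independent, with limits $N(0,\Omega)$ and $-\ell\,\zeta/\sqrt J$, where $\zeta$ is the standard normal limit of $\sqrt{nJ_n}(\hat\rho-\rho_0)$. This proves (b). $\square$

**Proof of Theorem 3** Put $v=Z(\tilde\rho)-Z=(\rho_0-\tilde\rho)GZ$. By Lemma 2, $\|v\|=O_p(1)$. Let $\pi_n$ be the conditional probability, given the data, that $(Z+\tau\xi,X,U)\in E_n$. Then $\pi_n=o_p(1)$. Cauchy–Schwarz, applied to the Gaussian likelihood ratio, bounds the conditional probability that $(Z+v+\tau\xi,X,U)\in E_n$ by $\pi_n^{1/2}\exp\{\|v\|^2/(2\tau^2)\}$. This is $o_p(1)$, and bounded convergence finishes the proof. $\square$

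**Proof of Proposition 1** Let $Q_2$ be their matrix with orthonormal columns spanning the orthogonal complement of the spline space, and let $\varsigma^2$ be the error variance. Given the covariates, $Q_2^T\epsilon$ has i.i.d. $N(0,\varsigma^2)$ entries. At the true parameter and the limit $\gamma$, the $\rho$-derivative of the unpenalized criterion, divided by $n$, is

$$n^{-1}\phi'_\gamma(Q_2^T\epsilon)^TQ_2^TG(X\beta+\epsilon).$$

By Gaussian integration by parts, its conditional mean is $E\{\epsilon_1\phi'_\gamma(\epsilon_1)\}\operatorname{tr}(Q_2^TGQ_2)/n$. The first factor is positive. The second tends to

$$\bar d=\frac{\rho_0}{(1-\rho_0)(k-1+\rho_0)}\ne0.$$

The Gaussian Poincaré inequality shows that the conditional variance is $O_p(1/n)$. The normalized derivative is locally Lipschitz in $(\rho,\beta,\gamma)$ with an $O_p(1)$ constant, so it has the same nonzero limit at any consistent estimator. At a local maximizer with $\rho\ne0$, however, its modulus is at most the penalty weight, which tends to zero. $\square$

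**Proof of Theorem 4** By Theorem 2, it suffices to treat the independent sample. Assumptions 2, 3 and 5 give $\|\beta\|\le C$, and hence $s\lambda_n\to0$. Also $\hat\sigma-\sigma=o_p(1)$.

*Selection.* Given the $U_i$, the pairs in Step 5 are independent, and $E(x_tx_t^T\mid U)$ dominates the sum of the two conditional covariance matrices. By Hoeffding's inequality, $\hat\Sigma=N^{-1}\sum x_tx_t^T$ is a matrix $\succeq cI$ plus a matrix whose entries are uniformly $o_p(\lambda_n)$.

The absolute within-pair differences of $g$ have a bounded sum. Hoeffding's inequality, applied given the covariates and the $|\epsilon_i|$, therefore gives $\|N^{-1}\sum x_t(y_t-x_t^T\beta)\|_\infty=o_p(\lambda_n)$. Put $h=\check\beta-\beta$. Comparing the objective at $\check\beta$ and $\beta$, as in Bickel et al. (2009), gives with probability tending to one

$$\|h\|_1\le4\sqrt s\|h\|,\qquad h^T\hat\Sigma h\le3\hat\sigma\lambda_n\sqrt s\|h\|.$$

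Since $s\lambda_n\to0$, it follows that $\|h\|=O_p(\sqrt s\lambda_n)$ and $\|h\|_1=o_p(1)$. The first bound gives $P(\hat{\mathcal S}=\mathcal S)\to1$. The second, applied to one fold, gives Assumption 4(ii).

*Refit.* Let $\nu=s+2K$, so that $\nu^3=o(n)$ and $\|P_i\|^2\le C\nu$. The eigenvalues of $EP_1P_1^T$ lie in $[c,C]$, because $E(X_{1\mathcal S}^Tb+B(U_1)^T\eta)^2\ge c\|b\|^2$ and $EB(U_1)B(U_1)^T$ has eigenvalues in $[c,C]$. The sample Gram matrix differs from $EP_1P_1^T$ by $O_p(\nu/\sqrt n)$ in Frobenius norm.

Choose $\theta^*=(\beta_{\mathcal S}^T,\eta^T)^T$ with $\sup|g-B^T\eta|\le CK^{-2}=o(n^{-1/2})$. Then $\|\check\theta-\theta^*\|=O_p(\sqrt{\nu/n})$. Write $\hat H=n^{-1}\sum\phi''_{\hat\gamma}(r_i)P_iP_i^T$. Taylor expansion of $\phi'_{\hat\gamma}$ around each $r_i$ gives

$$\hat H(\hat\theta-\theta^*)=n^{-1}\sum_i\phi'_{\hat\gamma}(\epsilon_i)P_i+O_p(\nu^{3/2}/n+K^{-2}),$$

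and the remainder is $o_p(n^{-1/2})$ in norm.

Let $H(\gamma')$ denote $H$ with $\gamma'$ in place of $\gamma$. On a small fixed interval around $\gamma$, its eigenvalues lie in $[c,C]$. For a smooth random function $\Lambda$ on this interval, $E\sup\|\Lambda\|^2\le C\sup E(\|\Lambda\|^2+\|\Lambda'\|^2)$. Apply this to the centred sums that define the score and the Hessian. Together with $\max_i|r_i-\epsilon_i|=O_p(\nu/\sqrt n)$, it gives

$$\Big\|n^{-1}\sum_i\phi'_{\hat\gamma}(\epsilon_i)P_i\Big\|=O_p(\sqrt{\nu/n}),\qquad \|\hat H-H(\hat\gamma)\|=O_p(\nu/\sqrt n).$$

For any bounded sequence of vectors $a$, we conclude that $\sqrt n\,a^T(\hat\theta-\theta^*)=\Lambda(\hat\gamma)+o_p(1)$, where

$$\Lambda(\gamma')=n^{-1/2}\sum_i a^TH(\gamma')^{-1}P_i\,\phi'_{\gamma'}(\epsilon_i).$$

By symmetry of the errors, $\Lambda$ and its derivative are centred, with bounded variances. Hence $\Lambda(\hat\gamma)=\Lambda(\gamma)+o_p(1)$. The summands of $\Lambda(\gamma)$ are i.i.d. and bounded by $C\sqrt{\nu/n}\to0$. Lindeberg's theorem gives $\sqrt nD_n\{\hat\beta^0(Z)-\beta\}\to N(0,\Omega)$, as required. $\square$
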